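# Versatile Safe Reinforcement Learning with Switching Thresholds: The Price Is $\Theta(\tau\log T/\log\log T)$ in Known, Uniformly Mixing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A versatile safe policy takes the cost threshold as an input and is trained to be safe for each fixed value of that input. We study what happens when the threshold changes during one continuing run, arbitrarily and as often as every step. We consider finite constrained MDPs with known dynamics that mix in $\tau$ steps under every time-varying Markov policy. The price of switching is the larger of the expected cumulative violation and the expected regret against the optimal stationary reward of each announced threshold.

For $T$ sufficiently large in terms of $\tau$, we prove that the worst-case price over $T$ steps is $\Theta(\tau\log T/\log\log T)$. The upper bound does not depend on the numbers of states, actions, constraints or switches. The lower bound uses one constraint, a threshold sequence fixed in advance, and an MDP whose size grows with $T$. The upper bound follows from a more general theorem: any online sequence of stationary occupancy measures can be tracked in expectation with this total error. We do not show that the rate-optimal controller is efficient, but one polynomial-size linear program per step achieves $O(\tau\log T)$. Policies that see only the current state and threshold can be forced to pay $\Omega(T)$.

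## 1 Introduction

Safe reinforcement learning (RL) maximizes reward while keeping expected costs below given thresholds [2]. Yao et al. [1] formulated *versatile* safe RL, in which one policy $\pi(a\mid s,\epsilon)$ serves a range of thresholds $\epsilon$ without retraining. They motivate it with a vehicle whose safety requirement differs between a highway and a city.

Such a vehicle changes its threshold while it is moving. The formulation and guarantee in [1], however, hold the threshold fixed along each trajectory. This paper asks whether safety at every fixed threshold can be turned into safety under a moving one, and at what cost. There are two difficulties.

**(1) Inherited states.** Each policy is safe under its own state distribution. After a switch, it acts on the distribution left by its predecessor. These errors can accumulate linearly in time, even when every policy involved is exactly optimal.

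**(2) Unknown future thresholds.** A controller can switch less often by averaging the requests over a block of $\ell$ steps and serving the average in the next block. With mixing time $\tau$, this costs $O(\ell+\tau T/\ell)$, which is $O(\sqrt{\tau T})$ for the best $\ell$.

We show that the optimal cost is far smaller, and we determine its order. The construction has two components. *Ledger control* turns a critic that is nearly convex in the reward into a controller. *Critic convexification* produces such a critic. Our contributions are as follows.

**1. We prove a tracking theorem.** In a known, uniformly mixing MDP, expected visit counts can follow any online sequence of stationary occupancy measures. For large $T$, the total $\ell_1$ error is $O(\tau\log T/\log\log T)$. Thus every versatile policy that is safe at fixed thresholds has a switching counterpart with at most this much violation and reward loss.

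**2. We prove a matching lower bound with one constraint.** In particular, no bound depending only on $\tau$ is possible, even for $\tau=1$.

**3. We identify the roles of memory and mixing.** Every policy of the form $\pi(a\mid s,\epsilon)$ pays $\Omega(T)$ in a certain two-state MDP. If mixing is replaced by diameter $D\le T$, the price grows as $\sqrt{DT}$. If the system regenerates at a constant rate, the price is bounded.

## 2 Related Work

**Versatile safe RL.** Threshold-conditioned policies have been learned online [1] and offline [3, 4]. Wu et al. [5] allow an adversary to choose a new reward preference in each episode. In these formulations, performance is evaluated for a requirement that is fixed within an episode. Guarantees for non-stationary constrained MDPs [6] are episodic and depend on a variation budget. We allow unrestricted variation within a run, but we do not address learning the dynamics.

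**Switching between policies.** Parrondo's paradox [7] shows that alternating Markov chains can reverse their long-run behavior. Even-Dar et al. [8] bound this effect under uniform mixing when policies change slowly. Shimkin and Shwartz [9] steer vector-valued averages by changing policy at a recurrent state. Our main theorem requires neither slow changes nor a common recurrent state. To our knowledge, neither its upper bound nor its lower bound was known.

**Sources of the techniques.** Carrying a promised budget as a state variable is standard in constrained dynamic programming [10, 11]. Our linear-programming controller is a relative of economic model predictive control with average constraints [12]. Lemma 1 is a dual form of the forget-time bound of Aldous, Lovász and Winkler [13, 14], and we include a proof. Building a function from a supremum over martingales is Burkholder's method [15]. Using martingales of weights to describe convexification goes back to Aumann and Maschler [16]. The new steps are the multiscale inequality behind Theorem 1 and the construction behind Theorem 3.

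## 3 Problem Formulation

### 3.1 Safe RL in a continuing constrained MDP

A constrained MDP (CMDP) has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, an initial state $s_1$, a reward $r$, and costs $c_1,\dots,c_m$. The reward and costs map $\mathcal S\times\mathcal A$ to $[0,1]$. All of these are known.

A decision rule $\pi(a\mid s)$ induces a state kernel $P^\pi$. The stationary occupancy measures form the polytope
$$\mathcal D=\Big\{d\ge0:\ \sum_{s,a}d(s,a)=1,\quad \sum_a d(s',a)=\sum_{s,a}d(s,a)P(s'\mid s,a)\ \ \forall s'\Big\}.$$
A threshold $\epsilon\in\mathbb R^m$ is *feasible* if some $d\in\mathcal D$ has $\langle d,c_i\rangle\le\epsilon_i$ for all $i$. We write $r^\star(\epsilon)$ for the largest $\langle d,r\rangle$ among such $d$.

**Assumption 1 (Uniform mixing).** For an integer $\tau\ge1$ and all decision rules $\pi_1,\dots,\pi_\tau$, any two rows of $P^{\pi_1}\cdots P^{\pi_\tau}$ are within total variation distance $1/2$.

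The one-step contraction by $e^{-1/\tau}$ assumed in [8] implies Assumption 1. No lower bound on visitation probabilities is required.

### 3.2 Versatile safe RL with a moving threshold

At each step $t=1,\dots,T$, an *operator* announces a feasible $\epsilon_t$ as a function of the history up to $s_t$. A *controller* then draws $a_t$. The controller knows $T$ and may use memory. Define
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(r^\star(\epsilon_t)-r(s_t,a_t)\big),\qquad \mathrm{Vio}=\max_i\ \mathbb E\sum_{t=1}^T\big(c_i(s_t,a_t)-\epsilon_{t,i}\big).$$
The benchmark is an ideal agent that attains the optimal steady state of each new threshold instantly. The *price of switching* is
$$\mathrm{Price}_T=\inf_{\text{controller}}\ \sup_{\text{operator}}\ \max\{\mathrm{Reg},\mathrm{Vio},0\}.$$

We solve a more general problem, in which the operator announces arbitrary targets $d_t\in\mathcal D$. The *discrepancy* of a controller is
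$$\mathrm{Disc}_T=\sup_{\text{operator}}\ \max_{n\le T}\ \Big\|\mathbb E\sum_{t=1}^n\big(\mathbf 1_{s_t,a_t}-d_t\big)\Big\|_1 .$$
Taking $d_t$ optimal for $\epsilon_t$ shows that $\mathrm{Price}_T\le\mathrm{Disc}_T$. Throughout, $C$ denotes a universal constant and $\log$ is the natural logarithm.

## 4 Method

We index critics by a signal $\lambda\in\mathbb R^{\mathcal S\times\mathcal A}$, which may be a reward, a negative cost or a Lagrangian. Let $\Lambda=[-1,1]^{\mathcal S\times\mathcal A}$ and
$$(\mathcal B_\lambda V)(s)=\max_a\Big[\lambda(s,a)+\sum_{s'}P(s'\mid s,a)V(s')\Big],\qquad g(\lambda)=\max_{d\in\mathcal D}\langle d,\lambda\rangle .$$
The function $g$ is convex. All proofs are in the Appendix.

### 4.1 Ledger control

A *critic* is a bounded function $W:\mathcal S\times\Lambda\to\mathbb R$. Write $\operatorname{osc}W=\sup W-\inf W$. Let $\mathcal L(s)$ be the set of affine functions on $\Lambda$ that lie below $W(s,\cdot)$, and put
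$$\underline W(s,\lambda)=\sup_{\phi\in\mathcal L(s)}\phi(\lambda).$$

**Proposition 1 (From critic to controller).** In any finite MDP, suppose that $\eta\ge0$ and
$$\big(\mathcal B_\lambda\underline W(\cdot,\lambda)\big)(s)\ge W(s,\lambda)+g(\lambda)-\eta\qquad\text{for all }s\in\mathcal S,\ \lambda\in\Lambda. \tag{1}$$
Then some controller has $\mathrm{Disc}_T\le\operatorname{osc}W+\eta T+1$.

The controller stores a *ledger* $\phi_t\in\mathcal L(s_t)$, which records how much of each signal it still owes. It adds the new target to the ledger and divides the total between the present action and the possible next states.

### 4.2 Critic convexification

Under Assumption 1, the optimal bias $h_\lambda$ satisfies $\mathcal B_\lambda h_\lambda=h_\lambda+g(\lambda)$. We normalize it to vanish at a fixed state. The bias need not satisfy (1), because it need not be convex in $\lambda$.

Adding a function of $\lambda$ alone preserves the Bellman equation. We therefore seek one function that nearly convexifies the bias at every state at once.

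**Theorem 1 (Common convexifier).** Suppose Assumption 1 holds. Let $K\ge2$ and $L\ge1$ be integers, and set
$$N=K^L,\qquad B=16\tau+866\tau\big(16L+4K^3\log(4\tau)\big).$$
There is a function $R:\Lambda\to\mathbb R$ such that $W(s,\lambda)=h_\lambda(s)+R(\lambda)$ satisfies
$$\operatorname{osc}W\le4B,\qquad \underline W\ge W-B/N.$$

The proof follows the signal along a martingale and merges time intervals $K$ at a time. Each interval has a distribution on states at which the bias is almost as concave as possible. If these distributions overlap within each group, a whole level of merging costs only $O(\tau)$. If they do not, averaging them lowers a relative entropy, which starts at no more than $\log(4\tau)$. This lets $K$ grow with $T$ and saves the factor $\log\log T$.

### 4.3 Theoretical analysis

**Theorem 2 (Tracking).** Under Assumption 1, for every $T$ and every integer $K\ge2$, some controller has
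$$\mathrm{Disc}_T\le C\tau\Big(\frac{\log T}{\log K}+K^3\log(4\tau)\Big).$$
In particular, if $\log T\ge C\log^2(4\tau)$, then some controller has $\mathrm{Disc}_T=O(\tau\log T/\log\log T)$.

**Remark 1 (Converting a versatile policy).** Let $\pi(\cdot\mid\cdot,\epsilon)$ be any conditioned policy whose long-run average costs respect each fixed threshold. It need not be optimal. Take $d_t$ to be the stationary occupancy of $\pi(\cdot\mid\cdot,\epsilon_t)$. On every fixed time interval, the controller's expected costs then exceed the summed thresholds by at most $2\,\mathrm{Disc}_T$. Its expected reward on that interval is within $2\,\mathrm{Disc}_T$ of $\sum_t\langle d_t,r\rangle$.

Theorem 2 is an existence result. An efficient controller loses at most a factor of order $\log\log T$.

**Proposition 2 (Efficient tracking).** Under Assumption 1, for $T\ge2$, a controller that solves one linear program of size $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\tau,\log T)$ per step achieves $\mathrm{Disc}_T\le2\tau\lceil\log_2T\rceil+2$.

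## 5 Hard Instances

This section answers three questions. (1) Can Theorem 2 be improved when there is only one constraint? (2) Is memory necessary? (3) How does the price change under other assumptions on the dynamics?

### 5.1 Main results and analysis

**Theorem 3 (One-constraint lower bound).** Let $\tau\ge1$ and $L\ge6$ be integers, and let $T\ge\tau^2(8L)^{3L}$. There is a one-constraint CMDP satisfying Assumption 1 in which, for every controller, some threshold sequence fixed in advance gives
$$\max\{\mathrm{Reg},\mathrm{Vio}\}\ge\frac{\tau(L-5)}{704}.$$

In this instance, the bias as a function of the Lagrange multiplier is a sum of $L$ periodic parabolic arcs at different scales. Acting optimally for the current multiplier leads to states at which all $L$ terms are locally concave. A small random move of the multiplier therefore loses value at all $L$ scales.

Together, Theorems 2 and 3 give our main result.

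**Theorem 4 (The price of switching).** Let $m\ge1$ and $\log T\ge C\log^2(4\tau)$. Over finite CMDPs with $m$ constraints that satisfy Assumption 1,
$$\sup_{\mathrm{CMDP}}\ \mathrm{Price}_T=\Theta\Big(\frac{\tau\log T}{\log\log T}\Big),$$
with universal constants. The optimal worst-case discrepancy has the same order.

**Remark 2 (The role of foresight).** A controller told the whole sequence in advance could run the stationary policy of the average target. Its regret and violation at time $T$ would be $O(\tau)$. The growing factor is therefore the cost of not knowing future thresholds.

### 5.2 Ablation of the assumptions

**Proposition 3 (Without memory).** There is a two-state, two-action, one-constraint CMDP satisfying Assumption 1 with $\tau=1$ in which every policy $\pi(a\mid s,\epsilon)$ has $\max\{\mathrm{Reg},\mathrm{Vio}\}\ge(T-1)/32$ for some fixed threshold sequence.

This does not conflict with [1], whose guarantee concerns fixed thresholds. It shows that better training cannot extend that guarantee to switching within the same policy class.

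**Proposition 4 (Other dynamics).**

(a) If $P(\cdot\mid s,a)\ge\nu/\tau$ for one distribution $\nu$ and all $(s,a)$, some controller has $\mathrm{Disc}_T\le2\tau+1$.

(b) Let $1\le D\le T$. If the MDP has diameter at most $D$, some controller has $\mathrm{Disc}_T\le4\sqrt{DT}+1$. Some two-state, one-constraint CMDP of diameter $D$ has $\max\{\mathrm{Price}_T,1\}\ge\sqrt{DT}/36$.

Here the diameter is the maximum, over pairs of states, of the least expected travel time from one to the other. Part (a) covers the discounted objective of [1] when the system actually restarts with probability $1-\gamma$ at each step. Theorem 4 describes continuing operation, where such restarts need not exist.

## 6 Conclusion

In known, uniformly mixing CMDPs, safety at fixed thresholds can be converted into safety under arbitrary switching, up to an additive price. For large $T$, the worst-case order of that price is exactly $\tau\log T/\log\log T$. In general, the conversion requires memory.

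The results have four limitations. The dynamics are known. The guarantees hold in expectation, so they do not certify individual trajectories in a safety-critical system. Our efficient controller achieves only $O(\tau\log T)$. Finally, the hard instances grow with $T$, so a particular small MDP may have a lower price.

## Appendix

We use the minimax theorem for bi-affine functions on finite-dimensional convex sets, one of which is compact. The *span* of a function is its maximum minus its minimum.

### A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Start with the constant ledger $\phi_1\equiv\inf W$. At state $s=s_t$, consider all affine functions
$$\psi(\lambda)=\sum_ap(a)\Big[\lambda(s,a)+\sum_{s'}P(s'\mid s,a)\,\phi_{a,s'}(\lambda)\Big],$$
where $p$ is an action distribution and $\phi_{a,s'}\in\mathcal L(s')$. They form a convex set, because each $\mathcal L(s')$ is convex. For every $\lambda\in\Lambda$, condition (1) gives
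$$\sup_\psi\psi(\lambda)=\big(\mathcal B_\lambda\underline W(\cdot,\lambda)\big)(s)\ge\phi_t(\lambda)+\langle d_t,\lambda\rangle-\eta.$$
By the minimax theorem, a single $\psi$ satisfies $\psi\ge\phi_t+\langle d_t,\cdot\rangle-\eta-1/T$ on all of $\Lambda$.

Draw $a_t$ from the corresponding $p$ and set $\phi_{t+1}=\phi_{a_t,s_{t+1}}$. Given the past, $\lambda(s_t,a_t)+\phi_{t+1}(\lambda)$ has expectation $\psi(\lambda)$. Summing over $t\le n$ gives
$$\mathbb E\sum_{t\le n}\big(\langle d_t,\lambda\rangle-\lambda(s_t,a_t)\big)\le\mathbb E\phi_{n+1}(\lambda)-\phi_1(\lambda)+\eta T+1\le\operatorname{osc}W+\eta T+1.$$
The supremum of the left side over $\Lambda$ is the required $\ell_1$ norm. ∎

**Proof of Proposition 2.** Let $\mathcal O_n(s)$ be the set of expected visit-count vectors of $n$-step policies started at $s$. It is a linear image of the usual time-indexed flow polytope, and each of its points is realized by a Markov policy. Its support function at $\lambda$ is $V_n(s)=(\mathcal B_\lambda^n0)(s)$.

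For any $V,V'$, there is a decision rule $\pi$ with $\mathcal B_\lambda V-\mathcal B_\lambda V'=P^\pi(V-V')$. Indeed, at each state the left side lies between the expectations of $V-V'$ under the two greedy actions. For $\lambda\in\Lambda$, it follows that $V_{n+1}-V_n$ has span at most $\eta:=2\cdot2^{-\lfloor n/\tau\rfloor}$.

Average the inequality $V_{n+1}\ge\lambda+PV_n$ under any $d\in\mathcal D$. This shows $\max_s(V_{n+1}-V_n)(s)\ge\langle d,\lambda\rangle$, and hence
$$V_{n+1}(s)\ge V_n(s)+\langle d,\lambda\rangle-\eta\qquad\text{for all }s\text{ and }\lambda\in\Lambda.$$
By the minimax theorem, every point of $\mathcal O_n(s)+\mathcal D$ is within $\ell_1$ distance $\eta$ of $\mathcal O_{n+1}(s)$.

The controller keeps $x_t\in\mathcal O_n(s_t)$, with $x_1$ arbitrary. It finds by linear programming a point $y_t\in\mathcal O_{n+1}(s_t)$ nearest to $x_t+d_t$. It plays the first step of a Markov policy realizing $y_t$, and lets $x_{t+1}$ be the visit vector of that policy's remaining $n$ steps from $s_{t+1}$.

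Given the past, $\mathbf 1_{s_t,a_t}+x_{t+1}$ has expectation $y_t$. Telescoping gives $\mathrm{Disc}_T\le2n+\eta T$. Take $n=\tau\lceil\log_2T\rceil$. ∎

### B Flat distributions

Assumption 1 is in force in Appendices B and C. Call a state distribution $\rho$ *$\kappa$-flat* for a decision rule $\pi$ if
$$\langle\rho,f\rangle\le\min f+\kappa b\qquad\text{whenever }b\ge0\text{ and }P^\pi f\le f+b .$$

**Lemma 1 (cf. [13, 14]).** Every decision rule has a $432\tau$-flat distribution.

*Proof.* Write $Q=P^\pi$, let $\xi$ be its stationary law, and set $n=3\tau$. Every row of $Q^n$ is within total variation distance $1/8$ of $\xi$.

By shifting and scaling, it suffices to treat functions with $\min f=0$ and $Qf\le f+1$. The case $b=0$ follows by a limit. By the minimax theorem, it suffices to show that every finite convex combination $F=\sum_kp_kf_k$ of such functions has $\min F\le144n$.

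At a zero of $f_k$ we have $Q^nf_k\le n$. Markov's inequality and mixing therefore give $\xi(f_k>8n)\le1/4$. Define
$$F_x(y)=\sum_{k:\,f_k(x)\le8n}p_kf_k(y),$$
and draw $x,y$ independently from $\xi$.

- For fixed $x$, we have $(Q^nF_x)(x)\le9n$. Hence $\Pr_y[F_x(y)>72n]\le1/4$.
- For fixed $y$, we have $\mathbb E_x[F(y)-F_x(y)]\le F(y)/4$. Hence $\Pr_x[F_x(y)<F(y)/2]\le1/2$.

Some pair $(x,y)$ avoids both events, and then $F(y)\le144n$. ∎

From now on, let $\kappa=866\tau$, and let *flat* mean $\kappa$-flat. Let $\nu$ be the stationary law of one fixed decision rule.

**Lemma 2.**

(a) Any two decision rules have a common flat distribution.

(b) Every decision rule has a flat distribution $\rho$ with $\rho\le4\tau\nu$ pointwise.

*Proof.* Given rules $\pi,\pi'$ and distributions $p_0,q_0$, define
$$\omega_t=\min(p_t,q_t),\qquad p_{t+1}=(p_t-\omega_t)P^\pi,\qquad q_{t+1}=(q_t-\omega_t)P^{\pi'}.$$
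The measures $p_t-\omega_t$ and $q_t-\omega_t$ have disjoint supports. Thus $p_{t+1}-q_{t+1}=(p_t-q_t)P^{\pi_t}$, where $\pi_t$ follows $\pi$ on the first support and $\pi'$ elsewhere. By Assumption 1, $p_\tau-\omega_\tau$ has mass at most $1/2$. Therefore $\omega=\sum_{t=0}^\tau\omega_t$ has mass at least $1/2$.

Suppose $f\ge0$ and $P^\pi f\le f+b$. Then $\langle p_{t+1},f\rangle\le\langle p_t,f\rangle-\langle\omega_t,f\rangle+b$. Summing over $t<\tau$ and using $\omega_\tau\le p_\tau$ gives
$$\langle\omega,f\rangle\le\langle p_0,f\rangle+\tau b .$$
Apply this to functions with minimum zero. If $p_0$ is $432\tau$-flat for $\pi$, it follows that $\omega/\|\omega\|_1$ is $866\tau$-flat for $\pi$. The same holds for $q_0$ and $\pi'$.

For (a), take both $p_0$ and $q_0$ from Lemma 1. For (b), take $p_0$ from Lemma 1, $q_0=\nu$, and $\pi'$ the rule defining $\nu$. Then $q_t\le\nu$ for all $t$, so $\omega/\|\omega\|_1\le2(\tau+1)\nu\le4\tau\nu$. ∎

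### C Proofs of Theorems 1 and 2

#### C.1 The bias along a martingale

Every stationary policy is unichain, so $\mathcal B_\lambda h_\lambda=h_\lambda+g(\lambda)$ has a solution [17, Chapter 8]. Fix a greedy rule $\pi_\lambda$. For a rule $\pi$ with occupancy $d_\pi$, write $\lambda^\pi(s)=\sum_a\pi(a\mid s)\lambda(s,a)$ and
$$h^\pi_\lambda=\sum_{t\ge0}(P^\pi)^t\big(\lambda^\pi-\langle d_\pi,\lambda\rangle\big).$$
This function is linear in $\lambda$ and satisfies $h^\pi_\lambda+\langle d_\pi,\lambda\rangle=\lambda^\pi+P^\pi h^\pi_\lambda$.

For $\lambda\in2\Lambda$, its span is at most $4\sum_t2^{-\lfloor t/\tau\rfloor}=8\tau$. The difference $h_\lambda-h_\lambda^{\pi_\lambda}$ is harmonic for $P^{\pi_\lambda}$ and hence constant. Our normalization therefore gives $|h_\lambda|\le8\tau$ on $2\Lambda$.

Call a martingale $(\lambda_t)$ in $2\Lambda$, on a finite probability space, *admissible* if
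$$\mathbb E_t\,g(\lambda_{t+1})-g(\lambda_t)\le1/N\qquad\text{for every }t.$$
Fix an admissible martingale $\lambda_0,\dots,\lambda_N$. For each $t$, use Lemma 2(b) to choose $\rho_t\le4\tau\nu$ that is flat for $\pi_{\lambda_t}$ and depends only on $\lambda_t$.

For stopping times $\alpha\le\beta$, define the drift, its minimum and the excess over that minimum:
$$\Delta_{\alpha,\beta}=\mathbb E_\alpha h_{\lambda_\beta}-h_{\lambda_\alpha},\qquad \mu_{\alpha,\beta}=\min_s\Delta_{\alpha,\beta}(s),\qquad e_{\alpha,\beta}=\Delta_{\alpha,\beta}-\mu_{\alpha,\beta}\ge0 .$$
The rule $\pi=\pi_{\lambda_\alpha}$ attains the Bellman maximum at $\lambda_\alpha$ and is a candidate for it at $\lambda_\beta$. Subtracting the two relations and using $\mathbb E_\alpha\lambda_\beta=\lambda_\alpha$ gives
$$P^{\pi}\Delta_{\alpha,\beta}\le\Delta_{\alpha,\beta}+\Gamma_{\alpha,\beta},\qquad 0\le\Gamma_{\alpha,\beta}:=\mathbb E_\alpha g(\lambda_\beta)-g(\lambda_\alpha)\le\frac{\mathbb E_\alpha(\beta-\alpha)}N. \tag{2}$$

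**Lemma 3 (Later intervals).** For stopping times $\alpha\le\beta\le\chi$,
$$\mathbb E_\alpha\langle\rho_\alpha,e_{\beta,\chi}\rangle\le2\kappa\,\mathbb E_\alpha(\chi-\alpha)/N.$$
Consequently, for stopping times $\sigma_0\le\dots\le\sigma_k$,
$$\mathbb E\Big[\mu_{\sigma_0,\sigma_k}-\sum_{i<k}\mu_{\sigma_i,\sigma_{i+1}}\Big]\le2\kappa k\,\mathbb E(\sigma_k-\sigma_0)/N. \tag{3}$$

*Proof.* Let $\pi=\pi_{\lambda_\alpha}$. Put $u_\lambda=h_\lambda-h^\pi_\lambda$ and $G(\lambda)=g(\lambda)-\langle d_\pi,\lambda\rangle\ge0$. The two Bellman equations give $P^\pi u_\lambda\le u_\lambda+G(\lambda)$ for every $\lambda$. Set
$$f_1=u_{\lambda_\beta},\quad b_1=G(\lambda_\beta),\qquad f_2=\mathbb E_\beta u_{\lambda_\chi},\quad b_2=\mathbb E_\beta G(\lambda_\chi).$$
Then $P^\pi f_j\le f_j+b_j$ for $j=1,2$. Terms linear in $\lambda$ have no drift, so $\Delta_{\beta,\chi}=f_2-f_1$ and $\Gamma_{\beta,\chi}=b_2-b_1$.

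Flatness of $\rho_\alpha$ gives
$$\langle\rho_\alpha,\Delta_{\beta,\chi}\rangle\le\min f_2-\min f_1+\kappa b_2.$$
By Lemma 2(a), some $\rho'$ is flat for both $\pi$ and $\pi_{\lambda_\beta}$. Use its flatness first with (2) and then with $f_1$:
$$\mu_{\beta,\chi}\ge\langle\rho',f_2-f_1\rangle-\kappa(b_2-b_1)\ge\min f_2-\min f_1-\kappa b_2 .$$
Thus $\langle\rho_\alpha,e_{\beta,\chi}\rangle\le2\kappa b_2$. Since $\mathbb E_\alpha b_2=\Gamma_{\alpha,\chi}$, the first claim follows.

For (3), note that
$$\mu_{\sigma_0,\sigma_k}\le\langle\rho_{\sigma_0},\Delta_{\sigma_0,\sigma_k}\rangle=\mathbb E_{\sigma_0}\sum_{i<k}\big(\mu_{\sigma_i,\sigma_{i+1}}+\langle\rho_{\sigma_0},e_{\sigma_i,\sigma_{i+1}}\rangle\big),$$
and apply the first claim to each term. ∎

#### C.2 Merging many intervals at once

**Lemma 4.** Let $t_i=t_0+i\ell$, for $0\le i\le K$, be deterministic times in $\{0,\dots,N\}$, and put $x=K\ell/N$. Let $\bar\rho_i$ be the average of $\rho_t$ over $t_i\le t<t_{i+1}$. Let $\bar\rho$ be the average of $\bar\rho_0,\dots,\bar\rho_{K-1}$, and define
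$$\mathcal J=\frac1K\sum_{i<K}\mathrm{KL}(\bar\rho_i\|\bar\rho)=\frac1K\sum_{i<K}\mathrm{KL}(\bar\rho_i\|\nu)-\mathrm{KL}(\bar\rho\|\nu).$$
Then
$$\mathbb E\Big[\mu_{t_0,t_K}-\sum_{i<K}\mu_{t_i,t_{i+1}}\Big]\le\kappa x\,\big(16+4K^3\,\mathbb E\mathcal J\big).$$

*Proof.* Write $e_i=e_{t_i,t_{i+1}}$, $\mu_i=\mu_{t_i,t_{i+1}}$ and $\alpha=t_1$. For $1\le i<K$, let
$$w_i=\min(\bar\rho_0,\dots,\bar\rho_{i-1})$$
pointwise. The measure $w_i$ is known at time $t_i$. These measures decrease with $i$, and $\|w_1\|_1=1$. Since $w_i\le\bar\rho_{i-1}$, Lemma 3 gives
$$\mathbb E\langle w_i,e_i\rangle\le4\kappa\ell/N. \tag{4}$$

*Step 1: the interval on which the distributions overlap.* Condition on the history at time $\alpha$. Fix a state $s$ and a level $0<y<w_1(s)$. Let $\sigma$ be the first $t_i$ with $w_i(s)\le y$, or $t_K$ if there is none. This is a stopping time.

Flatness and (2) give $\langle\rho_\alpha,\Delta_{\alpha,\sigma}\rangle\le\Delta_{\alpha,\sigma}(s)+\kappa x$. Expand both drifts over the subintervals and cancel the terms $\mu_i$. This yields
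$$\mathbb E_\alpha\sum_{i=1}^{K-1}\mathbf 1[w_i(s)>y]\,\langle\rho_\alpha,e_i\rangle\le\mathbb E_\alpha\sum_{i=1}^{K-1}\mathbf 1[w_i(s)>y]\,e_i(s)+\kappa x .$$
Integrate over $y\in(0,w_1(s))$, sum over $s$, and use (4):
$$\mathbb E\sum_{i=1}^{K-1}\|w_i\|_1\langle\rho_\alpha,e_i\rangle\le5\kappa x .$$

Let $I$ be the first index with $\|w_I\|_1<1/2$, or $I=K$ if there is none. Then $t_I$ is a stopping time. Because $e_i\ge0$,
$$\mathbb E\Big[\mu_{t_1,t_I}-\sum_{1\le i<I}\mu_i\Big]\le\mathbb E\sum_{1\le i<I}\langle\rho_\alpha,e_i\rangle\le10\kappa x. \tag{5}$$

*Step 2: the remaining pieces.* Apply (3) to the times $t_{\min(I+j,K)}$, for $0\le j\le K$. Apply it again to $t_0\le t_1\le t_I\le t_K$. We obtain
$$\mathbb E\Big[\mu_{t_I,t_K}-\sum_{I\le i<K}\mu_i\Big]\le2\kappa Kx\Pr[I<K], \tag{6}$$
$$\mathbb E\big[\mu_{t_0,t_K}-\mu_0-\mu_{t_1,t_I}-\mu_{t_I,t_K}\big]\le6\kappa x. \tag{7}$$

*Step 3: the probability that overlap fails.* Pointwise, $w_i\ge\bar\rho-\sum_{j<K}(\bar\rho-\bar\rho_j)_+$. Hence $I<K$ implies $\sum_j\mathrm{TV}(\bar\rho_j,\bar\rho)>1/2$. By the Cauchy–Schwarz and Pinsker inequalities, the square of this sum is at most $K^2\mathcal J/2$. Markov's inequality gives $\Pr[I<K]\le2K^2\,\mathbb E\mathcal J$.

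Adding (5), (6) and (7) completes the proof. ∎

**Lemma 5.** Every admissible martingale with $n\le N$ steps satisfies
$$\mathbb E\sum_{t<n}\max_s\big(h_{\lambda_t}(s)-\mathbb E_th_{\lambda_{t+1}}(s)\big)\le B. \tag{8}$$

*Proof.* Pad the martingale with constant steps so that $n=N$. The left side is then $-\mathbb E\sum_t\mu_{t,t+1}$.

For $0\le k\le L$, partition time into consecutive blocks of length $K^k$. Let $E_k$ be the average over these blocks of the relative entropy, with respect to $\nu$, of the block average of $\rho_t$. Then $E_0\le\log(4\tau)$ and $E_L\ge0$.

Apply Lemma 4 to each block of length $K^{k+1}$ and its $K$ subblocks. Over these blocks, $\sum x=1$ and $\sum x\mathcal J=E_k-E_{k+1}$. Summing over $k<L$ gives
$$\mathbb E\mu_{0,N}-\mathbb E\sum_t\mu_{t,t+1}\le\kappa\big(16L+4K^3\log(4\tau)\big).$$
Finally, $\mu_{0,N}\ge-16\tau$. ∎

#### C.3 Constructing the convexifier

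**Proof of Theorem 1.** For $\lambda\in2\Lambda$ and $0\le n\le N$, let $\Phi_n(\lambda)$ be the supremum of the left side of (8) over admissible $n$-step martingales started at $\lambda$. Then $0\le\Phi_n\le B$. Put
$$\Phi=\frac1N\sum_{n<N}\Phi_n,\qquad U(s,\lambda)=h_\lambda(s)-\Phi(\lambda).$$

Let $\lambda'$ be a finitely supported random point of $2\Lambda$ with mean $\lambda$, and let $\Gamma=\mathbb Eg(\lambda')-g(\lambda)\ge0$.

If $\Gamma\le1/N$, use $\lambda\to\lambda'$ as the first step of a martingale. For every $s$ and $n<N$, this gives
$$\Phi_{n+1}(\lambda)\ge h_\lambda(s)-\mathbb Eh_{\lambda'}(s)+\mathbb E\Phi_n(\lambda').$$
Averaging over $n<N$ yields $U(s,\lambda)-\mathbb EU(s,\lambda')\le B/N$.

If $\Gamma>1/N$, apply that inequality to the step which moves to $\lambda'$ with probability $1/(N\Gamma)$ and otherwise stays at $\lambda$. This yields $U(s,\lambda)-\mathbb EU(s,\lambda')\le B\Gamma$.

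Set $R=Bg-\Phi$, so that $W=U+Bg$. In both cases,
$$W(s,\lambda)\le\mathbb EW(s,\lambda')+B/N .$$
Hence the convex envelope of $W(s,\cdot)$ on $2\Lambda$ is at least $W(s,\cdot)-B/N$. This envelope has a supporting affine function at each interior point of $2\Lambda$, and so at each point of $\Lambda$. Therefore $\underline W\ge W-B/N$ on $\Lambda$.

Since $|g|\le1$ on $\Lambda$, we also have $\operatorname{osc}W\le16\tau+3B\le4B$. ∎

**Proof of Theorem 2.** Take $L=\max\{1,\lceil\log T/\log K\rceil\}$, so that $N\ge T$. The critic of Theorem 1 satisfies $\mathcal B_\lambda W=W+g$. It therefore satisfies (1) with $\eta=B/N$, and Proposition 1 gives $\mathrm{Disc}_T\le5B+1$.

For the second claim, take $K=\lceil(\log T)^{1/8}\rceil$. Then $K^3\log(4\tau)=O((\log T)^{7/8})$. ∎

### D Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $K=8L$, $N=K^L$ and $\theta=\min\{1,2/\tau\}$. Note that $\tau/2\le1/\theta\le\tau$. For a function $F$ on the integers, write
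$$F'(j)=\tfrac12\big(F(j+1)-F(j-1)\big),\qquad F''(j)=F(j+1)-2F(j)+F(j-1).$$

*Step 1: dynamics.* A state is a tuple $s=(s^1,\dots,s^L)$ with $s^k\in\mathbb Z/K^k\mathbb Z$. The initial state is arbitrary. Call an integer $j$ a *level-$k$ corner* of $s$ if $j\equiv s^k\pmod{K^k}$.

The actions are $a\in\{0,\dots,N\}$. Let $Q_a$ be uniform on the states that, for every $k$, have no level-$k$ corner at distance less than $K^{k-1}$ from $a$. Define
$$P(\cdot\mid s,a)=(1-\theta)\mathbf 1_s+\theta Q_a .$$

The condition defining $Q_a$ excludes less than a $2/K$ fraction of the values of each coordinate. This has two consequences.

- Under $Q_a$, any given integer is a level-$k$ corner with probability at most $2K^{-k}$.
- Each $Q_a$ is within total variation distance $2L/K=1/4$ of the uniform law.

Any two rows of $P$ are therefore within distance $1-\theta/2$. Since $(1-\theta/2)^\tau\le1/2$, Assumption 1 holds.

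*Step 2: a multiscale bias.* Let $y\in\{0,\dots,K^k-1\}$ be the residue of $j-s^k$ modulo $K^k$. Set
$$\varphi_k(s,j)=y(K^k-y),\qquad H(s,j)=\sum_{k=1}^L\varphi_k(s,j).$$
As a function of $j$, $\varphi_k$ has increments of size at most $K^k$, and
$$\varphi_k''(s,j)=-2+2K^k\,\mathbf 1[j\text{ is a level-}k\text{ corner of }s]. \tag{9}$$
Summing geometric series shows that $0\le H\le N^2/3$ and that $H$ has increments of size at most $3N/2$.

Fix $(s,a)$ and define
$$Y_k(j)=\varphi_k(s,j)-\langle Q_a,\varphi_k(\cdot,j)\rangle,\qquad X(j)=\sum_kY_k(j)+8j^2.$$
We claim that
$$X(j)\ge X(a)+X'(a)(j-a)+(j-a)^2\qquad\text{for all }j. \tag{10}$$

For any $F$ and any integer $x\ge1$,
$$F(a\pm x)-F(a)\mp xF'(a)=\frac x2F''(a)+\sum_{i=1}^{x-1}(x-i)F''(a\pm i).$$
The weights on the right sum to $x^2/2$. We bound this remainder for $F=Y_k$ in three cases.

- If $x\le K^{k-1}$, every point involved is a level-$k$ corner with $Q_a$-probability zero. By (9), the remainder is nonnegative.
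- If $K^{k-1}<x\le K^k$, the bound $Y_k''\ge-4$ shows that the remainder is at least $-2x^2$. This case occurs for at most one $k$.
- If $K^k<x$, the increment bound shows that the remainder is at least $-4K^kx$. These levels contribute at least $-5x^2$ in total.

The term $8j^2$ has remainder $8x^2$, which proves (10).

*Step 3: reward, cost and thresholds.* The bounds on $H$ give
$$X'(a)\in[-3N,19N],\qquad X(a)-aX'(a)\in[-12N^2,4N^2].$$
With $Z=22N^2$, define
$$r(s,a)=\frac{X(a)-aX'(a)+12N^2}{Z},\qquad c(s,a)=\frac{19N-X'(a)}{22N}.$$
Both lie in $[0,1]$. Put $g_j=(8j^2-19Nj+12N^2)/Z$. Then (10) becomes
$$Z\Big(g_j-r(s,a)+\frac jNc(s,a)\Big)\ge(j-a)^2+\frac{\langle P(\cdot\mid s,a),H(\cdot,j)\rangle-H(s,j)}\theta, \tag{11}$$
with equality when $a=j$.

For $0\le j\le N$, let $d^j$ be the occupancy of the constant action $j$. The threshold $\epsilon(j)=\langle d^j,c\rangle$ is feasible. Averaging the equality case of (11) under $d^j$ gives
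$$r^\star(\epsilon(j))\ge\langle d^j,r\rangle=g_j+\frac jN\epsilon(j). \tag{12}$$

*Step 4: a random threshold sequence.* Let $q=\theta^2/(2N)$. Start a walk at $J_1=N/2$. While $0<J_t<N$, it moves up or down by one with probability $q/2$ each, and otherwise stays. It is absorbed at $0$ and $N$. The walk is drawn independently of the controller and the environment. Announce $\epsilon_t=\epsilon(J_t)$.

Fix a controller. Let $p$ be the largest value of $\max\{\mathrm{Reg},\mathrm{Vio},0\}$ over the finitely many resulting sequences. Conditioning on the walk gives
$$2p\ge\mathbb E\sum_{t\le T}\Big[r^\star(\epsilon_t)-r(s_t,a_t)+\frac{J_{T+1}}N\big(c(s_t,a_t)-\epsilon_t\big)\Big].$$
The walk is a martingale and the controller is causal. We may therefore replace $J_{T+1}$ by $J_t$ in term $t$.

Define the expected numbers of deviations and moves:
$$A=\sum_{t\le T}\Pr[a_t\ne J_t],\qquad M=\sum_{t\le T}\Pr[J_{t+1}\ne J_t].$$
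Apply (11) and (12), telescope, and use $0\le H\le N^2/3$. This gives
$$2pZ\ge A+\frac1\theta\sum_{t\le T}\mathbb E\big[H(s_{t+1},J_t)-H(s_{t+1},J_{t+1})\big]-\frac{N^2}{3\theta}. \tag{13}$$

*Step 5: the loss from each move.* Let $b_t$ be the probability that $J_t$ is a corner of $s_{t+1}$ at some level. When $0<J_t<N$, the bracket in (13) has conditional mean $-\frac q2H''(s_{t+1},J_t)$. By (9) and $\sum_kK^k\le2N$, the sum in (13) is at least
$$LM-2Nq\sum_tb_t=LM-\theta^2\sum_tb_t.$$

Suppose $a_t=J_t=J_{t-1}$. Then $J_t$ can be a corner of $s_{t+1}$ only if it was a corner of $s_t$ and the state was not redrawn from $Q_{a_t}$. Hence, for $t\ge2$,
$$b_t\le(1-\theta)b_{t-1}+\Pr[a_t\ne J_t]+\Pr[J_t\ne J_{t-1}].$$
Summing gives $\theta\sum_tb_t\le1+A+M$. Substituting into (13), we obtain
$$2pZ\ge\Big(\frac L\theta-1\Big)M-1-\frac{N^2}{3\theta}.$$

The expected absorption time is $N^2/(4q)=N^3/(2\theta^2)\le T/2$. The walk is therefore absorbed within $T$ steps with probability at least $1/2$. It follows that $M=\mathbb E(J_{T+1}-N/2)^2\ge N^2/8$, and so
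$$44p\ge\frac1\theta\Big(\frac{L-1}8-\frac1{N^2}-\frac13\Big)\ge\frac{L-5}{8\theta}\ge\frac{\tau(L-5)}{16}.\qquad∎$$

**Proof of Theorem 4.** The upper bound is Theorem 2 together with $\mathrm{Price}_T\le\mathrm{Disc}_T$.

For the lower bound, the hypothesis implies $T\ge\tau^3$. Let $L$ be the largest integer with $(8L)^{3L}\le T^{1/3}$. Then $L=\Theta(\log T/\log\log T)$, and $L\ge10$ when $C$ is large enough. Apply Theorem 3, adding $m-1$ zero costs with zero thresholds. ∎

### E Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Let $\mathcal S=\mathcal A=\{0,1\}$ and $s_1=0$. The next state is $a$ with probability $3/4$ and $1-a$ otherwise. Set $r(s,a)=a$ and $c(s,a)=a(1-s)$.

Assumption 1 holds with $\tau=1$, and $\Pr[s_t=0]\ge1/4$ at all times. The thresholds $0$ and $1/4$ are feasible, and $r^\star(1/4)=1$.

If $\pi(1\mid0,0)>1/8$, the constant threshold $0$ gives $\mathrm{Vio}\ge T/32$. If $\pi(0\mid0,1/4)>1/8$, the constant threshold $1/4$ gives $\mathrm{Reg}\ge T/32$.

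Otherwise, alternate the thresholds $0,\frac14,0,\frac14,\dots$. At odd times, $\Pr[a_t=0]\ge7/32$. At even times, therefore, $\Pr[s_t=0]\ge\frac14+\frac7{64}=\frac{23}{64}$, and the expected cost is at least $\frac{23}{64}\cdot\frac78>\frac5{16}$. Each pair of steps adds at least $1/16$ to the violation. ∎

**Proof of Proposition 4.**

*(a)* Write $P=\gamma P^\circ+(1-\gamma)\nu$ with $\gamma=1-1/\tau$. Let $W(\cdot,\lambda)$ be the optimal $\gamma$-discounted value under $P^\circ$. It is a maximum of linear functions of $\lambda$, so $\underline W=W$. Also $|W|\le\tau$.

We have $\mathcal B_\lambda W=W+(1-\gamma)\langle\nu,W\rangle$. Averaging under $d\in\mathcal D$ shows that the last term is at least $g(\lambda)$. Apply Proposition 1 with $\eta=0$.

*(b), upper bound.* In an MDP of diameter at most $D$, the average-reward optimality equation for $\lambda\in\Lambda$ has a solution $h$ of span at most $2D$ [18]. Normalize it so that $\max h=0$.

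Let $1-\gamma=1/\sqrt{DT}$, and let $V=\mathcal B_\lambda(\gamma V)$ be the optimal discounted value. The function $U=h+g/(1-\gamma)$ satisfies $\mathcal B_\lambda(\gamma U)\ge U$, so $V\ge U$. The critic $W=\gamma V$ therefore has $\underline W=W$, $\operatorname{osc}W\le2/(1-\gamma)$, and
$$\mathcal B_\lambda W-W=(1-\gamma)V\ge g-2D(1-\gamma).$$
Apply Proposition 1.

*(b), lower bound.* Take states $\{0,1\}$. The action *stay* keeps the state $s$ and has $(r,c)=(s,s)$. The action *move* has $(r,c)=(0,1)$ and changes the state with probability $1/D$. We use thresholds in $\{0,1\}$, for which $r^\star(\epsilon)=\epsilon$.

Suppose a controller has $\mathrm{Reg},\mathrm{Vio}\le p$ for all such sequences, where $p\ge1$. On every prefix, regret plus violation equals the expected number of *move* actions. The expected number of state changes is therefore at most $2p/D$.

Extending a prefix by zeros shows that its violation is at most $p$. Extending it by ones shows that its regret is at most $p$. Their sum is nonnegative, so both lie in $[-p,p]$. Both are then at most $2p$ on every interval.

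Alternate blocks of zeros and ones of length $\ell=\lceil8p\rceil\le9p$. Spending a whole block in the state opposite to its threshold incurs violation or regret $\ell$. So each block visits the state equal to its threshold with probability at least $3/4$, and each pair of blocks contains a state change with probability at least $1/2$.

Hence $\lfloor T/(2\ell)\rfloor\le4p/D$, which gives $T<72p^2/D+18p$. Since $D\le T$, it follows that $p\ge\sqrt{DT}/36$. ∎
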